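# SECOND ORDER INVEXITY UNDER LINEAR PERTURBATIONS AND RIGIDITY IN SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In second order symmetric duality with support functions, invexity is required of a whole family of linear perturbations of one function. We ask which families can occur. For $\varphi\in C^2(\mathbb R^n)$, let $S(\varphi)$ be the set of $\zeta$ for which $\varphi-\zeta^T(\cdot)$ is second order invex and bounded below. We prove that all these functions attain their minima, and that $\varphi$ agrees to second order with a single quadratic polynomial on the closed convex hull of the minimizers. We then characterize the closed sets of the form $S(\varphi)$. A nonempty compact set occurs if and only if every point outside it is the origin of a ray missing it. Finally, suppose that weighted second order weak duality holds for a $C^2$ convex-concave kernel on an open set of linear perturbations. Then the kernel is a polynomial of degree at most two in each vector variable near every solution interior to the cones.

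*Mathematics Subject Classification*: 90C46, 90C29, 26B25.

*Key words and phrases*: Second order invexity, Second order symmetric duality, Support function, Cone constraints.

## 1. Introduction

Symmetric duality began with the quadratic programs of Dorn [5]. Dantzig et al. [4] passed to nonlinear kernels, Bazaraa and Goode [2] to arbitrary cones, and Mond and Schechter [11] to objectives containing support functions. Second order duals, in which a Hessian and an auxiliary direction appear, are due to Mangasarian [8] and Mond [10]. Bector and Chandra [3] studied them in the symmetric setting.

Mishra [9] treated multiobjective second order symmetric programs over cones. Further results and corrections were given by Gulati et al. [6] and by Ahmad and Husain [1], while Yang et al. [13] included support functions. Kim, Lee and Lee [7] combined these features in a Mond-Weir pair and a Wolfe pair. Their Wolfe weak duality theorem assumes that $\sum_i\lambda_i[f_i(\cdot,y)+(\cdot)^Tz_i]$ is second order invex, where $z_i$ is a dual variable ranging over a compact convex set $B_i$. To apply the theorem to all feasible points, one needs this property for many linear perturbations of the same function.

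The closest earlier work known to us is that of Zălinescu [14], who showed that many notions of second order convexity have simple intrinsic characterizations. Our starting point, Lemma 2.1, is a characterization of this kind, and we do not claim it as new. It is also elementary that Mond's second order convex functions are quadratic when the direction is unrestricted. Invexity escapes this collapse: $\sqrt{1+t^2}$ is second order invex. We have not found a study of what happens when several perturbations are invex at once.

In this paper we ask for which linear perturbations a $C^2$ function can be second order invex, and what this forces on the function. Section 3 shows that two such perturbations, both bounded below, already make the function quadratic on the segment joining their minimizers. Section 4 shows that the intermediate perturbations may nevertheless fail to be invex, and determines all closed sets of perturbations that occur. Section 5 applies the results to both pairs of [7], using only a weighted weak duality inequality and convexity-concavity of the kernel. Throughout, invexity is required at every base point and for every direction, with $\eta$ independent of the direction. Variants that restrict the direction are not covered.

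## 2. Preliminaries

For $\varphi\in C^2(\mathbb R^n)$, write
$$Q_u(x)=\varphi(u)+\nabla\varphi(u)^T(x-u)+\tfrac12(x-u)^T\nabla^2\varphi(u)(x-u).$$
The corresponding Taylor polynomial of another function $g$ at $\xi$ is denoted by $T_\xi g$. We write $\varphi^*$ for the convex conjugate, $s(\cdot|B)$ for the support function of $B$, and $C^*$ for the positive polar of a cone $C$. Standard facts about convex functions are taken from [12].

**Definition 2.1.** ([7, 9]). The function $\varphi$ is *second order invex* if for all $x,u\in\mathbb R^n$ there is $\eta\in\mathbb R^n$ such that
$$\varphi(x)-\varphi(u)\ge\eta^T[\nabla\varphi(u)+\nabla^2\varphi(u)r]-\tfrac12r^T\nabla^2\varphi(u)r\quad\text{for all }r\in\mathbb R^n.\tag{1}$$
It is *second order invex relative to* a closed convex cone $C$ if, for all $x\in C$ and $u\in\mathbb R^n$, (1) holds with some $\eta$ such that $u+\eta\in C$.

The relative version corresponds to hypotheses (27) and (29) of [7].

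**Lemma 2.1.** *Inequality (1) holds if and only if $\nabla^2\varphi(u)$ is positive semidefinite and $\varphi(x)\ge Q_u(u+\eta)$. Hence $\varphi$ is second order invex if and only if it is convex and $\inf Q_u\le\inf\varphi$ for every $u$.*

*Proof.* The right side of (1) is bounded above in $r$ only if the Hessian is positive semidefinite. In that case its maximum is attained at $r=\eta$ and equals $Q_u(u+\eta)-\varphi(u)$. The last assertion follows because a convex quadratic attains its infimum whenever that infimum is finite. ■

**Definition 2.2.** A vector $\zeta$ is an *admissible slope* of $\varphi$ if $\varphi-\zeta^T(\cdot)$ is second order invex and bounded below. The set of admissible slopes is $S(\varphi)$. A point $a$ is an *anchor* of $\varphi$ if $\nabla\varphi(a)\in S(\varphi)$. The set of anchors is $A(\varphi)$.

For convex $\varphi$, Lemma 2.1 gives
$$S(\varphi)=\{\zeta:\ \varphi^*(\zeta)<\infty,\ \ \varphi^*(\zeta)\le Q_u^*(\zeta)\text{ for all }u\}.\tag{2}$$
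If $\nabla^2\varphi$ is positive definite at some point $u$, then $Q_u^*$ is finite everywhere, so boundedness below is automatic in Definition 2.2.

## 3. Rigidity of Second Order Invex Functions

We first turn the pointwise condition of Lemma 2.1 into a global growth estimate. The Hessian may be singular.

**Lemma 3.1.** *Let $\varphi\in C^2(\mathbb R^n)$ be second order invex and bounded below. Then $\varphi$ attains its infimum, and every minimizer $a$ satisfies*
$$\varphi(a+t(x-a))-\varphi(a)\ge t^2[\varphi(x)-\varphi(a)]\quad(x\in\mathbb R^n,\ 0\le t\le1).\tag{3}$$

*Proof.* Assume $\inf\varphi=0$, so that $\varphi^*(0)=0$. Since $\varphi=\varphi^{**}$, the value $\varphi(x)$ depends only on the projection of $x$ onto the span of $\operatorname{dom}\varphi^*$. Restricting to this span, we may assume that $\operatorname{dom}\varphi^*$ has nonempty interior.

Fix $\xi$ in this interior and put $\theta(t)=\varphi^*(t\xi)$. The function $\theta$ is convex and continuous on $[0,1]$. For $0<t\le1$, the point $t\xi$ is interior to $\operatorname{dom}\varphi^*$, so $\varphi-t\xi^T(\cdot)$ has bounded sublevel sets [12, Corollary 14.2.2]. Let $u_t$ be a minimizer. Then
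$$\nabla\varphi(u_t)=t\xi,\qquad\theta(t)=t\xi^Tu_t-\varphi(u_t).$$

*Step 1: $\theta(t)/t$ is convex on $(0,1]$.* Otherwise it exceeds one of its chords. Bending the chord slightly and raising it, we obtain a quadratic $\kappa$ with $\kappa''<0$ that touches $\theta(t)/t$ locally from above at some $t_0\in(0,1)$. Put $\vartheta(t)=t\kappa(t)$, $u=u_{t_0}$ and $H=\nabla^2\varphi(u)$.

By Lemma 2.1 there is $\eta$ with $Q_u(u+\eta)\le0$. Let $v=-\eta/t_0$. For small $s$ of either sign,
$$\begin{aligned}\vartheta(t_0+s)&\ge(t_0+s)\xi^T(u+sv)-\varphi(u+sv)\\&=\vartheta(t_0)+s\,\xi^Tu+s^2\left(\xi^Tv-\tfrac12v^THv\right)+o(s^2).\end{aligned}$$
Hence $\vartheta'(t_0)=\xi^Tu$ and
$$\tfrac12t_0^2\vartheta''(t_0)\ge-\nabla\varphi(u)^T\eta-\tfrac12\eta^TH\eta\ge\varphi(u)=t_0\vartheta'(t_0)-\vartheta(t_0).$$
This is impossible, because $\frac12t^2\vartheta''-t\vartheta'+\vartheta=\frac12t^3\kappa''<0$.

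*Step 2: a minimizer exists.* The function $\theta(t)/t$ is nondecreasing and convex, so it has a finite limit $\sigma$ as $t\downarrow0$. Its convexity gives
$$\theta(t)\le\sigma t+Mt^2\quad(0\le t\le1),\qquad M=\theta(1)-\sigma.\tag{4}$$
The number $\xi^Tu_t$ is a subgradient of $\theta$ at $t$. For $t\le\frac12$ it therefore lies between $\theta(t)/t$ and $[\theta(2t)-\theta(t)]/t$. Thus $\xi^Tu_t\to\sigma$ and $\varphi(u_t)\to0$. Since $\varphi-\xi^T(\cdot)$ has bounded sublevel sets, $u_t$ has a cluster point $b$. It satisfies $\varphi(b)=0$ and $\xi^Tb=\sigma$.

*Step 3: the estimate.* Let $a$ be any minimizer and put $d=b-a$. From $\theta(t)\ge t\xi^Ta$ we get $\xi^Td\ge0$. As $\varphi$ vanishes on $[a,b]$, we have $\varphi(b+sd)=o(s^2)$. On the other hand, (4) gives
$$\varphi(b+sd)\ge t\xi^T(b+sd)-\theta(t)\ge ts\,\xi^Td-Mt^2 .$$
Take $t=cs$ with $c>0$, divide by $s^2$, and let first $s\downarrow0$ and then $c\downarrow0$. This yields $\xi^Td\le0$. Hence $\sigma=\xi^Ta$, and (4) implies
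$$\varphi(a+t(x-a))\ge t\xi^T(a+t(x-a))-\theta(t)\ge t^2[\xi^Tx-\varphi^*(\xi)].$$
The supremum of the last bracket over the interior of $\operatorname{dom}\varphi^*$ is $\varphi(x)$ [12, Corollary 12.2.2]. ■

**Theorem 3.1.** (Rigidity). *Let $\varphi\in C^2(\mathbb R^n)$ with $S(\varphi)\ne\emptyset$. Then $S(\varphi)=\nabla\varphi(A(\varphi))$. Let $\Lambda$ be the closed convex hull of $A(\varphi)$. There is a convex polynomial $Q$ of degree at most two such that, with $R=Q-\varphi$,*

(i) *$Q_a=Q$ for every $a\in\Lambda$;*

(ii) *$R\ge0$ on $\mathbb R^n$, and*
$$R(a+t(x-a))\le t^2R(x)\quad(a\in\Lambda,\ x\in\mathbb R^n,\ 0\le t\le1);\tag{5}$$

(iii) *if $\Lambda$ contains a line, then $R$ is constant on every line parallel to it.*

*Proof.* The first assertion follows from the attainment in Lemma 3.1. For an anchor $a$, apply (3) to $\varphi-\nabla\varphi(a)^T(\cdot)$. Dividing by $t^2$ and letting $t\downarrow0$ gives $\varphi\le Q_a$. Moreover, (3) is exactly (5) for this $a$, with $Q_a-\varphi$ in place of $R$.

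If $a$ is an anchor and $Q_a(c)=\varphi(c)$, then $Q_a-\varphi$ has a minimum equal to zero at $c$. Comparing gradients and Hessians there, we obtain
$$Q_a\ge Q_c\quad\text{on }\mathbb R^n.\tag{6}$$

Now let $a,b$ be anchors and $\zeta=\nabla\varphi(b)$. By Lemma 2.1 there is $c$ with
$$Q_a(c)-\zeta^Tc\le\min\,[\varphi-\zeta^T(\cdot)].$$
Since $\varphi\le Q_a$, the point $c$ minimizes $\varphi-\zeta^T(\cdot)$, and $Q_a(c)=\varphi(c)$. In particular, $c$ is an anchor. The function $\varphi$ is affine on $[b,c]$, so $Q_c(b)=\varphi(b)$. Two applications of (6) give $Q_a\ge Q_c\ge Q_b$. By symmetry, all anchors have the same Taylor polynomial $Q$.

The set of $a$ for which (5) holds for all $x$ and $t$ is closed. It is also convex. Indeed, let $a,b$ belong to it, let $c=\beta a+(1-\beta)b$ with $0\le\beta\le1$, and let $0<t<1$. With $t_1=1-(1-t)\beta$ and $t_2=t/t_1$, we have
$$c+t(x-c)=a+t_1(x'-a),\qquad x'=b+t_2(x-b).$$
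Using (5) twice proves it for $c$, and the case $t=0$ follows by continuity. This proves (ii).

The equality $Q_c=Q$ means that $R(c+h)=o(|h|^2)$. If it holds at $c$ and $a$ is an anchor, then for $0<t\le1$,
$$0\le R(a+t(c-a)+h)\le t^2R(c+h/t)=o(|h|^2).$$
By induction the equality holds at every convex combination of anchors, and by continuity it holds on $\Lambda$. This proves (i).

Finally, suppose $a+\mathbb Re\subset\Lambda$, and let $s>0$. Apply (5) with center $a+je$ and $t=1-s/j$, and let $j\to\infty$. We get $R(x+se)\le R(x)$ for all $x$. The same holds for $-e$, which proves (iii). ■

The next result shows that a cone constraint does not avoid this rigidity.

**Theorem 3.2.** (Rigidity over Cones). *Let $\varphi\in C^2(\mathbb R^n)$, and let $C$ be a closed convex cone. Consider all $z$ for which $\varphi+z^T(\cdot)$ is second order invex relative to $C$ and has a minimizer over $C$. Every such minimizer is an anchor of $\varphi$. Consequently there is one convex quadratic $Q$, independent of $z$, such that each of these minimizers also minimizes $Q+z^T(\cdot)$ over $C$, with the same value.*

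*Proof.* By Lemma 2.1, $\varphi$ is convex. If $a$ is a minimizer, then $\nu=\nabla\varphi(a)+z$ belongs to $C^*$ and $\nu^Ta=0$. For every $u$, Lemma 2.1 provides $c\in C$ with $Q_u(c)+z^Tc\le\varphi(a)+z^Ta$. Since $\nu^Tc\ge0$,
$$Q_u(c)-\nabla\varphi(a)^Tc\le\varphi(a)-\nabla\varphi(a)^Ta=\min\,[\varphi-\nabla\varphi(a)^T(\cdot)].$$
Thus $a$ is an anchor. By Theorem 3.1, $Q$ and $\varphi$ have the same value and gradient at $a$. ■

## 4. The Set of Admissible Slopes

Theorem 3.1 might suggest that $S(\varphi)$ is convex. In dimension at least two this is far from true. For a nonempty set $S\subset\mathbb R^n$, let $\Gamma$ be its closed convex hull and $L$ the lineality space of $\Gamma$. Consider the following conditions.

(a) $S+L=S$.

(b) Every point of $\Gamma\setminus S$ is the origin of a ray that misses $S$ and is not contained in $\Gamma$.

For compact $S$, condition (a) is empty, and (b) says that every point outside $S$ is the origin of a ray missing $S$.

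**Theorem 4.1.** (Necessity). *If $\varphi\in C^2(\mathbb R^n)$ and $S=S(\varphi)$ is nonempty, then* (a) *and* (b) *hold. If $\nabla^2\varphi$ is everywhere positive definite, then $S$ is also closed.*

*Proof.* In the definite case, each $Q_u^*$ is finite and continuous, while $\varphi^*$ is lower semicontinuous. Closedness then follows from (2).

In general, take $Q,R,\Lambda$ from Theorem 3.1 and put $H=\nabla^2Q$. The convex function $\varphi-\nabla Q(0)^T(\cdot)$ is bounded above on every line parallel to $\ker H$, because $\varphi\le Q$. It is therefore constant on these lines, and $A(\varphi)+\ker H=A(\varphi)$. Since $S=\nabla Q(A(\varphi))$, it follows that
$$\Gamma=\nabla Q(\Lambda),\qquad\Lambda=(\nabla Q)^{-1}(\Gamma).$$

Let $\ell\in L$. Then $\ell=He$ for some $e$ in the lineality space of $\Lambda$. By Theorem 3.1(iii), $\varphi(x+e)=\varphi(x)+\ell^Tx+\text{const}$. Hence $\varphi-(\zeta+\ell)^T(\cdot)$ is a translate of $\varphi-\zeta^T(\cdot)$, up to a constant. This proves (a).

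If $H$ is singular, then $\Gamma$ lies in a hyperplane, and rays transversal to the hyperplane give (b). Suppose that $H$ is positive definite. We have $\varphi^*\ge Q^*$, with equality on $\Gamma$. Let $\zeta'\in\Gamma\setminus S$. By (2) there is $u$ with
$$Q_u^*(\zeta')<\varphi^*(\zeta')=Q^*(\zeta').\tag{7}$$

Put $\xi=\nabla\varphi(u)$. We claim that $\xi\notin\Gamma$. Otherwise $\xi=\nabla\varphi(c)$ for some $c\in\Lambda$. Since $\nabla^2\varphi(c)=H$, the point $c$ is the only minimizer of $\varphi-\xi^T(\cdot)$. Then $u=c$ and $Q_u=Q$, contrary to (7).

It remains to show that the ray from $\zeta'$ through $\xi$ misses $S$. Since $\Gamma$ is convex, any point $\zeta_0\in S$ on this ray lies strictly between $\zeta'$ and $\xi$. Translate the variable and subtract an affine function so that $\zeta_0=0$, the origin is a corresponding anchor, and $\varphi(0)=0$. Then $\zeta'=-\tau'\xi$ for some $\tau'>0$.

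The function $Q_u^*$ is finite at $\xi$ and $\zeta'$, so it is a quadratic polynomial on the line through them. Thus
$$E(\tau):=Q_u^*(-\tau\xi)-Q^*(-\tau\xi)=c_0-c_1(1+\tau)+c_2(1+\tau)^2,$$
where $c_0=\varphi^*(\xi)-Q^*(\xi)\ge0$ and $c_1=\xi^Tu-2Q^*(\xi)$.

Differentiating $\varphi(tu)\ge t^2\varphi(u)$ at $t=1$ gives $\xi^Tu\le2\varphi(u)$. Equivalently, $\xi^Tu\ge2\varphi^*(\xi)$, so $c_1\ge2c_0$. It follows that $E(\tau)/(1+\tau)^2$ is nondecreasing for $\tau\ge0$. But $E(0)\ge0$ because $0\in S$. Hence $E(\tau')\ge0$, which contradicts (7). ■

**Theorem 4.2.** (Sufficiency). *Every nonempty closed set $S\subset\mathbb R^n$ satisfying* (a) *and* (b) *equals $S(\varphi)$ for some $\varphi\in C^\infty(\mathbb R^n)$ with everywhere positive definite Hessian.*

*Proof.* By (a), $S=S_0+L$ with $S_0\subset L^\perp$. Condition (b) passes to $S_0$ by projecting the rays. If $\varphi_0$ realizes $S_0$ in $L^\perp$, then (2) shows that $\varphi_0(x')+\frac12|x''|^2$ realizes $S$, where $x'\in L^\perp$ and $x''\in L$. If $L=\mathbb R^n$, take $\frac12|x|^2$. We may therefore assume that $\Gamma$ contains no line.

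We shall construct a smooth convex function $g$ such that
$$S=\{\zeta:\ g(\zeta)\le T_\xi g(\zeta)\text{ for all }\xi\}.\tag{8}$$
Then $\psi=\frac12|\cdot|^2+g$ is smooth and strongly convex, and $\varphi=\psi^*$ is finite and smooth with positive definite Hessian. For $\xi=\nabla\varphi(u)$ we have $Q_u^*=T_\xi\psi$. So (2) and (8) give $S(\varphi)=S$.

*Step 1: a function for $\Gamma$.* Choose $\omega\in C^\infty(\mathbb R)$ with $\omega=0$ on $(-\infty,0]$ and $\omega'''>0$ on $(0,\infty)$. With the convention $\omega(-\infty)=0$, set
$$g_0(\xi)=\int_{|v|=1}\omega\big(v^T\xi-s(v|\Gamma)\big)\,dv .$$
Since $s(\cdot|\Gamma)$ is bounded below on the sphere, $g_0$ is smooth. It is convex and vanishes on $\Gamma$ together with all its derivatives.

As $\Gamma$ contains no line, the domain of $s(\cdot|\Gamma)$ has nonempty interior [12, Corollary 13.4.2]. Let $\xi\notin\Gamma$. Moving a separating vector slightly into this interior, we see that $\alpha=v^T\xi-s(v|\Gamma)$ is positive on a nonempty open set of directions $v$. Hence $g_0(\xi)>0$ and $\nabla^2g_0(\xi)$ is positive definite.

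For such $v$ and for $\zeta\in\Gamma$, put $\beta=v^T\zeta-s(v|\Gamma)\le0$. Then
$$\omega(\alpha)+\omega'(\alpha)(\beta-\alpha)+\tfrac12\omega''(\alpha)(\beta-\alpha)^2=\tfrac12\int_0^\alpha(\tau-\beta)^2\omega'''(\tau)\,d\tau>0.$$
Also $\omega'(\alpha)(\alpha-\beta)\ge\alpha\omega'(\alpha)\ge2\omega(\alpha)$, because $\omega'$ is convex. Integration gives
$$T_\xi g_0(\zeta)>0,\qquad\nabla g_0(\xi)^T(\xi-\zeta)\ge2g_0(\xi)\qquad(\xi\notin\Gamma,\ \zeta\in\Gamma).\tag{9}$$

*Step 2: excluding one point.* Let $\zeta'\in\Gamma\setminus S$, and take any $\xi\notin\Gamma$ on the ray given by (b). We construct a quadratic $q$ with positive definite Hessian such that
$$q(\xi)=g_0(\xi),\quad\nabla q(\xi)=\nabla g_0(\xi),\quad q>0\text{ on }S,\quad q(\zeta')<0.\tag{10}$$

Let $e$ be the unit direction of the ray and $t'=|\xi-\zeta'|$. Write $\zeta=\xi-te+y$ with $y\perp e$. Since $S$ is closed and misses the ray, there is $t''>t'$ such that every point of $S$ with $y=0$ has $t\ge t''$. By (9), the function
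$$\mu(t)=2[t\,\nabla g_0(\xi)^Te-g_0(\xi)]/t^2$$
is positive and strictly decreasing on $[t',\infty)$. Choose $c$ with $\mu(t'')<c<\mu(t')$, and for $M\ge1$ put
$$q_M(\zeta)=g_0(\xi)+\nabla g_0(\xi)^T(\zeta-\xi)+\tfrac12ct^2+\tfrac12M|y|^2 .$$
For $y=0$ and $t\ge t'$, this equals $\frac12t^2(c-\mu(t))$. So $q_M$ is negative at $\zeta'$ and positive at the points of $S$ with $y=0$. The compact sets $S\cap\{q_M\le0\}$ decrease with $M$ and have empty intersection. One of them is therefore empty, and the corresponding $q_M$ satisfies (10).

*Step 3: excluding all points.* The set $\Gamma\setminus S$ is the union of the compact sets
$$\Gamma_j=\{\zeta\in\Gamma:\ |\zeta|\le j,\ \operatorname{dist}(\zeta,S)\ge1/j\}.$$
Cover $\Gamma_j$ by finitely many sets $\{q<0\}$ from Step 2, using base points with $|\xi|>j$. This gives a family $(\xi_i,q_i)$ whose base points are locally finite and whose negative sets cover $\Gamma\setminus S$.

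Each $q_i$ is bounded below on $S$ by a positive multiple of $1+|\zeta|^2$. Hence these properties survive a small movement of $\xi_i$, if we keep the Hessian of $q_i$ and adjust its value and gradient to those of $g_0$. We may thus assume that the $\xi_i$ are distinct. Choose disjoint closed balls around them, of radius at most one and disjoint from $\Gamma$.

We insert $q_i$ by the standard logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put
$$N_i=\nabla^2q_i-\nabla^2g_0(\xi_i),\qquad h_i(\xi_i+y)=\tfrac12\chi(|y|^\varepsilon)\,y^TN_iy .$$
This function is smooth and supported in $|y|\le2^{-1/\varepsilon}$. The first and second derivatives of $\chi(|y|^\varepsilon)$ are $O(\varepsilon/|y|)$ and $O(\varepsilon/|y|^2)$. Consequently, as $\varepsilon\downarrow0$, both $h_i$ and $\nabla h_i$ tend to zero uniformly, and
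$$\nabla^2h_i=\chi(|y|^\varepsilon)N_i+O(\varepsilon).$$

Uniformly for $\xi=\xi_i+y$ in the support of $h_i$, the coefficients of $T_\xi(g_0+h_i)$ thus differ by $o(1)$ from those of
$$(1-\rho)\,T_{\xi_i}g_0+\rho\,q_i,\qquad\rho=\chi(|y|^\varepsilon).$$
Uniformly in $\rho\in[0,1]$, these polynomials have positive definite Hessians and dominate a positive multiple of $1+|\zeta|^2$ on $S$. Choose $\varepsilon=\varepsilon_i$ so small that the support of $h_i$ lies in its ball and that, on this support, $g_0+h_i$ is positive, has positive definite Hessian, and has Taylor polynomials that are positive on $S$.

The locally finite sum $g=g_0+\sum_ih_i$ is smooth and convex. It vanishes to second order on $\Gamma$, is positive elsewhere, and satisfies $T_{\xi_i}g=q_i$. There are three cases.

- If $\zeta\in S$, then $T_\xi g(\zeta)\ge0=g(\zeta)$ for every $\xi$.
- If $\zeta\in\Gamma\setminus S$, then $T_{\xi_i}g(\zeta)<0=g(\zeta)$ for some $i$.
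- If $\zeta\notin\Gamma$, then $T_\xi g(\zeta)=0<g(\zeta)$ for any $\xi\in\Gamma$.

This proves (8). ■

For example, every nonempty finite subset of $\mathbb R^n$, $n\ge2$, is a set of admissible slopes, but no sphere of positive radius is. On the line, the nonempty closed sets that occur are exactly the closed intervals.

We can now say on which part of a set $B$ the invexity hypothesis must be checked.

**Corollary 4.1.** *Let $B\subset\mathbb R^n$ be compact and convex, and let $E\subset B$ be nonempty and closed. The following are equivalent.*

(i) *For every $\varphi\in C^2(\mathbb R^n)$ with everywhere positive definite Hessian, second order invexity of $\varphi+z^T(\cdot)$ for all $z\in E$ implies the same for all $z\in B$.*

(ii) *$E$ contains the boundary of $B$ in $\mathbb R^n$.*

*Proof.* Assume (ii), and suppose $-E\subset S(\varphi)$. Each point of $-B$ lies in the convex hull of $-E$, and every ray from it meets $-E$. By (b), it belongs to $S(\varphi)$.

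Conversely, let $b\in\partial B\setminus E$. Take an open ball $U$ around $b$ missing $E$, and a point $b'\in U\setminus B$. For $z\in B\cap U$, the ray from $z$ through $b'$ stays in $U$ up to $b'$ and lies outside $B$ afterwards. Thus the compact set $-(B\setminus U)$ satisfies (b). Theorem 4.2 gives a function for which invexity holds at every $z\in E$ and fails at $z=b$. ■

In particular, checking the vertices of a polytope is not enough when $n\ge2$, unless the polytope is a point.

## 5. Mond-Weir and Wolfe Type Symmetric Duality

Let $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ be closed convex cones with nonempty interiors. Fix a weight $\lambda$ as in [7], and let $F=\sum_i\lambda_if_i$ be of class $C^2$ on $\mathbb R^n\times\mathbb R^m$. For $(z,w)\in\mathbb R^n\times\mathbb R^m$, put
$$G(x,y)=F(x,y)+z^Tx-w^Ty,$$
$$\pi=\nabla_yG(x,y)+\nabla_{yy}G(x,y)p,\qquad\delta=\nabla_xG(u,v)+\nabla_{xx}G(u,v)r .$$
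With $B_i=\{z\}$, $D_i=\{w\}$ and common directions $p_i=p$, $r_i=r$, the weighted Wolfe pair of [7] is

$$(\mathbf{WP})\quad\text{Minimize }\ G(x,y)-y^T\pi-\tfrac12p^T\nabla_{yy}G(x,y)p\quad\text{subject to }-\pi\in C_2^*,\ x\in C_1,$$

$$(\mathbf{WD})\quad\text{Maximize }\ G(u,v)-u^T\delta-\tfrac12r^T\nabla_{xx}G(u,v)r\quad\text{subject to }\delta\in C_1^*,\ v\in C_2.$$

The Mond-Weir pair omits $y^T\pi$ and $u^T\delta$ from the objectives and adds the constraints $y^T\pi\ge0$ and $u^T\delta\le0$. Points with $x\in C_1$, $v\in C_2$, $\pi=0$ and $\delta=0$ are feasible for both pairs and have the same values in both. We use only these points.

**Definition 5.1.** *Weak duality holds at $(z,w)$* if
$$G(u,v)-\tfrac12r^T\nabla_{xx}G(u,v)r\le G(x,y)-\tfrac12p^T\nabla_{yy}G(x,y)p\tag{11}$$
whenever $x\in C_1$, $v\in C_2$, $\pi=0$ and $\delta=0$.

Weak duality for either weighted pair implies (11). So do the second order invexity or pseudo-invexity hypotheses of [7, Theorems 3.1 and 4.1]. Indeed, when $\pi=0$ and $\delta=0$, they place $G(x,v)$ between the two sides. If these hypotheses are imposed for all $z_i\in B_i$ and $w_i\in D_i$, then weak duality holds at every point of $(\sum\lambda_iB_i)\times(\sum\lambda_iD_i)$.

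Call $F$ *convex-concave* if $F(\cdot,y)$ is convex for $y\in C_2$ and $F(x,\cdot)$ is concave for $x\in C_1$. By Lemma 2.1, this is automatic under the invexity hypotheses.

**Theorem 5.1.** (Rigidity of Weak Duality). *Let $F$ be $C^2$ and convex-concave, and suppose that weak duality holds at every point of an open set $O$. Let $W$ be a connected component of*
$$\{(x,y)\in\operatorname{int}C_1\times\operatorname{int}C_2:\ (-\nabla_xF(x,y),\nabla_yF(x,y))\in O\},\tag{12}$$
*and let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be its projections. There is a polynomial $\Pi$, of degree at most two in $x$ and at most two in $y$, such that*
$$F\le\Pi\ \text{ on }\mathbb R^n\times V,\qquad F\ge\Pi\ \text{ on }U\times\mathbb R^m.$$
*In particular, $F=\Pi$ on $U\times V$.*

The set (12) consists of the saddle points interior to the cones of the functions $G$ with $(z,w)\in O$.

*Proof.* Let $(\bar x,\bar y)\in W$, and choose $(z,w)\in O$ so that both partial gradients of $G$ vanish there. The convex function $\varphi=G(\cdot,\bar y)$ has its minimum at $\bar x$.

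If $Q_u$ is bounded below, let $u+r$ be a minimizer. Then $\delta=0$ at $(u,\bar y,r)$, and $\min Q_u$ is the left side of (11). Taking $(x,y,p)=(\bar x,\bar y,0)$ on the right gives $\min Q_u\le\varphi(\bar x)$. By Lemma 2.1, $\bar x$ is an anchor of $F(\cdot,\bar y)$. Exchanging the variables shows that $\bar y$ is an anchor of $-F(\bar x,\cdot)$.

Let $U'\times V'$ be an open box in $W$. By Theorem 3.1, $F$ is a polynomial of degree at most two in each vector variable separately on this box. Quadratic interpolation at suitable nodes $x_j\in U'$ gives
$$F(x,y)=\sum_j\ell_j(x)F(x_j,y),$$
where the $\ell_j$ are polynomials of degree at most two. Hence $F$ is a polynomial of the stated form on the box. Since $W$ is connected, one polynomial $\Pi$ serves throughout $W$.

For $y\in V$, the quadratic $Q$ attached to $F(\cdot,y)$ by Theorem 3.1 agrees with $\Pi(\cdot,y)$ on a nonempty open set, and hence everywhere. Theorem 3.1(ii) gives $F(\cdot,y)\le\Pi(\cdot,y)$. The other inequality follows in the same way. ■

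**Corollary 5.1.** *Under the assumptions of Theorem 5.1, suppose either that $O=\mathbb R^n\times\mathbb R^m$, or that $F$ is real analytic and the set (12) is nonempty. Then $F$ is a polynomial of total degree at most three and of degree at most two in each vector variable. This holds on $C_1\times C_2$ in the first case and everywhere in the second. If $C_1=\mathbb R^n$ and $C_2=\mathbb R^m$, the total degree is at most two.*

*Conversely, every convex-concave polynomial of this form satisfies the invexity hypotheses of* [7, Theorem 4.1] *for all $z$ and $w$.*

*Proof.* In both cases, $F=\Pi$ on the stated set. Let $\Pi_{22}$ be the part of $\Pi$ that is homogeneous of degree two in each variable. For $y\in C_2$, the matrix $\nabla_{xx}\Pi(\cdot,ty)$ is positive semidefinite for all $t>0$. Letting $t\to\infty$ shows that $\Pi_{22}(\cdot,y)\ge0$. Similarly, $\Pi_{22}(x,\cdot)\le0$ for $x\in C_1$. Thus $\Pi_{22}$ vanishes on $C_1\times C_2$, and hence identically.

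The matrix $\nabla_{xx}\Pi$ is now affine in $y$. If it is positive semidefinite on all of $\mathbb R^m$, it is constant. The same reasoning applies to $-\nabla_{yy}\Pi$.

For the converse, each relevant slice is a convex quadratic and equals its Taylor polynomials. Apply Lemma 2.1 with $\eta_1=x-u$ and $\eta_2=v-y$. ■

The skew-symmetric kernel $x^2y-xy^2$, with $C_1=C_2=\mathbb R_+$, shows that degree three occurs. The next example shows that Theorem 5.1 allows a term of degree two in both variables.

**Example 5.1.** Let $C_1=C_2=\mathbb R$. Choose a smooth even function $\gamma$ with $\gamma''>0$, $\gamma(t)=t^2/2$ on $[-2,2]$, $\gamma'''\le0$ on $[0,\infty)$ and $\gamma'''<0$ on $(2,3)$. Let $\chi$ be smooth, compactly supported and equal to one on $[-3,3]$. For small $\varepsilon>0$, the kernel
$$F(x,y)=\gamma(x)-\gamma(y)+\varepsilon\chi(x)\chi(y)x^2y^2$$
is convex-concave. For $\varphi=F(\cdot,y)$ and $|a|\le2$, we have
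$$\varphi(a)-Q_u(a)=-\tfrac12\int_a^u(t-a)^2\varphi'''(t)\,dt.\tag{13}$$
The contribution of $\gamma$ is nonnegative, and is bounded away from zero for $|u|\ge3$. The remaining contribution vanishes for $|u|\le3$ and is uniformly $O(\varepsilon)$. Thus (13) is nonnegative for small $\varepsilon$, and every $a\in[-2,2]$ is an anchor. The corresponding slopes cover $[-1,1]$.

The same argument applies to $-F(x,\cdot)$. Hence the invexity hypotheses hold for all $z,w\in[-1,1]$, while $F=\frac12x^2-\frac12y^2+\varepsilon x^2y^2$ near the origin.

**Remark 5.1.** For one objective, (11) follows from weak duality itself. For several objectives, it is an instance of the weighted inequality from which [7] derives vector weak duality. We do not claim that the vector statement alone implies Theorem 5.1.

## 6. Special Cases

(1) If a polynomial is second order invex and bounded below, then it has degree at most two. Indeed, it lies between a constant and the quadratic $Q$ of Theorem 3.1.

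(2) If $\varphi$ is real analytic and has $n+1$ affinely independent admissible slopes, then it is quadratic, since $\Lambda$ has nonempty interior. The number $n+1$ is optimal. By (13) with $a=0$, the function $\sqrt{1+t^2}$ is second order invex. Hence every slope in $\mathbb R^{n-1}\times\{0\}$ is admissible for
$$\tfrac12(x_1^2+\dots+x_{n-1}^2)+\sqrt{1+x_n^2}.$$

(3) If $F(x,y)=\varphi(x)+x^TMy-\psi(y)$ and the cones are the whole spaces, then the coupling itself supplies linear perturbations. Suppose that $\varphi\in C^2$, that $\nabla^2\varphi$ is positive definite somewhere, and that $F(\cdot,y)$ is second order invex for every $y$. Then $S(\varphi)$ contains the range of $M$. The matrix $\nabla^2Q$ is invertible, since $\varphi$ is affine along its kernel. By Theorem 3.1(iii), $Q-\varphi$ is invariant under translations in $(\nabla^2Q)^{-1}(\operatorname{range}M)$. In particular, $\varphi$ is quadratic when $M$ has rank $n$, even without support functions.

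(4) If $\varphi$ is convex and $\eta$ is unconstrained, then second order pseudo-invexity in the sense of [7, Definition 2.4] is equivalent to second order invexity. Invexity clearly implies pseudo-invexity. Conversely, if $Q_u$ is bounded below, choose $r$ with $\nabla\varphi(u)+\nabla^2\varphi(u)r=0$. Pseudo-invexity gives $\varphi(x)\ge\min Q_u$ for every $x$, so Lemma 2.1 applies. Thus Theorems 3.1, 4.1 and 4.2 also describe the pseudo-invex linear perturbations of a convex function that are bounded below.

## References

1. I. Ahmad and Z. Husain, On multiobjective second order symmetric duality with cone constraints, *European J. Oper. Res.*, **204** (2010), 402-409.
2. M. S. Bazaraa and J. J. Goode, On symmetric duality in nonlinear programming, *Oper. Res.*, **21** (1973), 1-9.
3. C. R. Bector and S. Chandra, Second order symmetric and self dual programs, *Opsearch*, **23** (1986), 89-95.
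4. G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.*, **15** (1965), 809-812.
5. W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.
6. T. R. Gulati, S. K. Gupta and I. Ahmad, Second-order symmetric duality with cone constraints, *J. Comput. Appl. Math.*, **220** (2008), 347-354.
7. D. S. Kim, Y. J. Lee and H. J. Lee, Nondifferentiable multiobjective second order symmetric duality with cone constraints, *Taiwanese J. Math.*, **12** (2008), 1943-1964.
8. O. L. Mangasarian, Second- and higher-order duality in nonlinear programming, *J. Math. Anal. Appl.*, **51** (1975), 607-620.
9. S. K. Mishra, Multiobjective second order symmetric duality with cone constraints, *European J. Oper. Res.*, **126** (2000), 675-682.
10. B. Mond, Second order duality for nonlinear programs, *Opsearch*, **11** (1974), 90-99.
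11. B. Mond and M. Schechter, Nondifferentiable symmetric duality, *Bull. Austral. Math. Soc.*, **53** (1996), 177-188.
12. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
13. X. M. Yang, X. Q. Yang, K. L. Teo and S. H. Hou, Second-order symmetric duality in non-differentiable multiobjective programming with F-convexity, *European J. Oper. Res.*, **164** (2005), 406-416.
14. C. Zălinescu, On second-order generalized convexity, *J. Optim. Theory Appl.*, **168** (2016), 802-829.
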